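# THE COST OF COMBINING QUANTILE ESTIMATORS UNDER A GIVEN ERROR MODEL, AT CENTRAL AND EXTREME LEVELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Shan and Yang (2009) combined $M$ conditional quantile estimators so that the check risk at level $\tau$ exceeds that of the best one by $O(\sqrt t)$, where $t=(\log M)/n$. We determine how far this remainder can be reduced when the error law lies in a given weakly compact family and the true quantile is within $A$ of a known function. For all $n$, $M$ and $\tau$, the optimal remainder equals a two-point Hellinger modulus up to absolute constants. This holds for i.i.d. data and for time series.

For $\tau\le1/2$, a remainder of order $\tau$ needs no data. With fixed $A$, unit scale and $t\le 1$, the optimal order is $\min(\tau,t)$ for shifted gamma errors of shape three, and $\tau t$ for double exponential errors. For normal errors with known variance $\sigma^2$, it is $\tau t^{1+o(1)}$ at $\tau=t^\beta$ for every fixed $\beta>0$, as $t\to0$. This includes levels far beyond the range of the data. The gain ends at the sharp threshold
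$$\log\frac1\tau\sim\frac{\sigma^2}{2A^2}\Big\{\frac{\log(1/t)}{\log\log(1/t)}\Big\}^2 .$$
The rate persists for an unknown constant variance in a known compact subset of $(0,\infty)$. If the variance may vary with the predictors over a fixed interval, however short, the gain ends at a level polynomial in $t$.

*Key words and phrases:* Aggregation of estimators, extreme quantiles, Hellinger modulus, minimax lower bound, weighted polynomial approximation.

## 1. Introduction

Quantile regression methods often disagree most in the tails, where a validation sample says least about them. This paper finds how well such methods can be combined when a model for the errors is available, and how far into the tail combining remains possible. We review the known bounds and the tools we borrow before describing the problem.

### 1.1. A background on combining quantile estimators

Let $L_\tau(\xi)=(\tau-I_{\{\xi<0\}})\xi$ be the check loss of Koenker and Bassett (1978). Shan and Yang (2009) studied the model
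$$Y=m(X)+\sigma(X)\epsilon,\qquad q(x)=m(x)+\sigma(x)F^{-1}(\tau),\tag{1.1}$$
where $\epsilon\sim F$ is independent of $X$ and $q$ is the conditional $\tau$-quantile. Their method, adaptive quantile regression by mixing (AQRM), weights the candidates exponentially in their observed check losses. With $n$ evaluation points and candidates within a constant of $q$, its sequential version comes within $\tilde C\sqrt{(\log M)/n}$ of the best candidate's risk. Their examples of admissible errors are the normal, shifted gamma and double exponential laws.

Two rates dominate the literature on this type of problem. For losses of absolute type and unrestricted distributions, $\sqrt{(\log M)/n}$ is optimal (Lecué (2007), Audibert (2009)). Curvature of the loss or of the risk gives $(\log M)/n$; see Tsybakov (2003), Juditsky, Rigollet and Tsybakov (2008), van Erven et al. (2015), and Høgsgaard, Rebeschini and Wegel (2026). For the check loss, curvature comes from lower bounds on the density (Steinwart and Christmann (2011)), and Berrisch and Ziel (2023) obtained nearly fast rates for online quantile combination under regularity conditions. These results do not identify the optimal remainder for a given error law, or its dependence on $\tau$.

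### 1.2. Extreme levels and related methods

When $n\tau$ is small, the sample typically has no point below the quantile. Estimation then rests on extrapolation under tail assumptions (Chernozhukov (2005), Engelke, Gnecco and Sabourin (2026)). Gandy, Jana and Veraart (2022) compare extreme quantile predictors by cross-validation at less extreme levels. We know of no minimax analysis of combining in this range.

Several existing ideas enter our proofs. Hellinger moduli describe the difficulty of estimating a functional over a convex class (Donoho and Liu (1991), Polyanskiy and Wu (2019)). Our combining rule adapts exploration by optimization (Lattimore and Szepesvári (2020), Lattimore and György (2021)). The closest general result is that of Foster et al. (2022), who bound adversarial regret by a complexity of the convex hull of the model. Their bounds leave a gap involving the logarithm of the number of decisions. For quantiles we obtain matching bounds, including the factor $\log M$ and the i.i.d. case, in terms of pairs of distributions alone.

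For normal errors we use moment matching (Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Wu and Yang (2020)) and the theory of weighted polynomials (Mhaskar and Saff (1985), Saff and Totik (1997)).

### 1.3. Problem of interest

The candidates $f_1,\dots,f_M$ are fixed functions, for instance estimators fitted on another sample. All of them may be wrong. We seek the smallest remainder that can be guaranteed in an oracle inequality with leading constant one. Throughout, $M\ge2$ and
$$t=(\log M)/n .$$

Suppose $|q|\le A$ and $\tau\le 1/2$. The constant estimator $-A$ has excess risk at most $2A\tau$, so the data help only if the remainder is $o(\tau)$. Table 1 shows when this is possible. There $K$ is the solution of $K^K=1/t$, so that $K\sim\log(1/t)/\log\log(1/t)$.

Table 1. Optimal remainders for fixed $A$ and $\tau\le1/2$, as $t\to0$.

| Errors | Scale | Order of the remainder | It is $o(\tau)$ |
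|---|---|---|---|
| any law | $\sigma(x)\in[0,1]$ | $\min(\tau,\sqrt{\tau t})$ | iff $\tau/t\to\infty$ |
| shifted gamma, shape 3 | $1$ | $\min(\tau,t)$ | iff $\tau/t\to\infty$ |
| normal | $1$ | see Theorem 5 | up to $\log(1/\tau)\sim K^2/(2A^2)$ |
| double exponential | $1$ | $\tau t$ | at every level |

Section 2 gives the general characterization, and Section 3 extends it to time series. Section 4 evaluates it in three examples, and Section 5 treats normal errors. Section 6 concludes. The Appendix contains the proofs.

## 2. The Optimal Remainder

### 2.1. Conditions and a modulus

Fix $\tau\in(0,1)$ and $A>0$. Let $\mathcal E$ be a nonempty weakly compact set of laws $G$ on $\mathbb R$, each with $G(0-)\le\tau\le G(0)$. These three objects are known.

**Condition 0.** The pairs $(X_i,Y_i)$, $i\le n$, and $(X,Y)$ are i.i.d., with $X\in[0,1]$.

**Condition 1.** The function $q$ satisfies $|q|\le A$.

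**Condition 2.** The conditional law of $Y-q(X)$ given $X$ belongs to $\mathcal E$.

Model (1.1) with $\sigma(x)\in[\sigma_0,\sigma_1]$ corresponds to
$$\mathcal E=\{\text{law of }\sigma(\epsilon-F^{-1}(\tau)):\ \sigma_0\le\sigma\le\sigma_1\}.$$
Condition 1 covers any $q$ within $A$ of a known function, since that function can be subtracted from the response and the candidates. The upper bounds hold on any predictor space.

Put $\ell(a,y)=L_\tau(y-a)-L_\tau(y)$. This loss has the same risk differences as $L_\tau$ and needs no moment assumption. Clipping a prediction to $[-A,A]$ cannot increase its risk, so we take all candidates and estimators to have values there. The minimax remainder is
$$\mathcal R=\sup_{f_1,\dots,f_M}\ \inf_{\hat q}\ \sup\Big\{E\ell(\hat q(X),Y)-\min_jE\ell(f_j(X),Y)\Big\},$$
where the inner supremum is over all distributions satisfying Conditions 0–2.

Let $\mathcal P$ be the set of mixtures $\int G(\cdot-\theta)\,\Pi(d\theta,dG)$, with $\Pi$ a probability measure on $[-A,A]\times\mathcal E$. It is convex, and it is weakly compact because it is a continuous image of the compact set of all $\Pi$. For $P\in\mathcal P$, write
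$$R_P(a)=\int\ell(a,y)\,dP(y),\qquad B(P)=\min_aR_P(a).$$
For a pair $P_0,P_1\in\mathcal P$, let
$$\Delta=B\Big(\frac{P_0+P_1}2\Big)-\frac{B(P_0)+B(P_1)}2,\qquad h^2=1-\int\sqrt{dP_0\,dP_1}.$$
Thus $\Delta$ is the price of using one prediction for both laws, and $h$ is their Hellinger distance. Define
$$\Omega(t)=\sup_{P_0\ne P_1\in\mathcal P}\ \Delta\,\min(1,t/h^2).\tag{2.1}$$

### 2.2. Weighting based on an optimized score

Fix $\eta>0$, and let $\omega=\Omega(t)$ and $\gamma=2\omega/t$. Let $w$ be a probability vector with positive entries, and let $\mathbf a\in[-A,A]^M$. Lemma 2 in the Appendix supplies a prediction $\hat a(w,\mathbf a)$ and positive probability vectors $p(y;w,\mathbf a)$ such that
$$R_P(\hat a)-R_P(a_j)\le2\omega+\eta+\gamma\int\log\frac{p_j(y)}{w_j}\,dP(y)\qquad\text{for all }j\text{ and all }P\in\mathcal P.\tag{2.2}$$
With $\mathbf f=(f_1,\dots,f_M)$, the combining rule has three steps.

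1. Set $w_1=(1/M,\dots,1/M)$.
2. For $i=1,\dots,n$, put $\hat q_i(x)=\hat a(w_i,\mathbf f(x))$ and $w_{i+1}=p(Y_i;w_i,\mathbf f(X_i))$.
3. Return $\hat q=n^{-1}\sum_i\hat q_i$.

**Remark.** The score $-\log(p_j/w_j)$ plays the part that the scaled check loss plays in AQRM. Through the error model, it can draw information about the tail from central observations.

### 2.3. Matching bounds on performance

**Theorem 1.** *Under Conditions 0–2, for every $\tau$, $A$, $\mathcal E$, $n\ge1$ and $M\ge2$,*
$$\frac1{32}\,\Omega\Big(\frac{\log M}n\Big)\le\mathcal R\le4\,\Omega\Big(\frac{\log M}n\Big).$$
*The rule above has remainder at most $4\Omega(t)+\eta$. The lower bound holds even if $X$ is known to be uniform.*

**Remarks.**

1. Mixtures appear even when $\mathcal E$ is a single law. The part of $q$ that no candidate captures acts as additional noise.
2. Shan and Yang assume that every candidate is within $A$ of $q$. This implies Condition 1 after $f_1$ is subtracted. Conversely, our lower bound constructions satisfy their assumption with $2A$. All results below therefore transfer to their assumption, with $A$ changed by at most a factor of two.

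## 3. Combining Quantile Forecasts for Time Series

Let $Y_1,\dots,Y_n$ be adapted to a filtration $(\mathcal F_i)$. Let the quantiles $q_i$ and the forecasts $f_{j,i}$ be $\mathcal F_{i-1}$-measurable, with values in $[-A,A]$. Run Steps 1 and 2 with $(f_{1,i},\dots,f_{M,i})$ as the candidate values at time $i$.

**Theorem 2.** *If the conditional law of $Y_i-q_i$ given $\mathcal F_{i-1}$ belongs to $\mathcal E$ for every $i$, then*
$$\frac1n\sum_{i=1}^nE\ell(\hat q_i,Y_i)\le\min_j\frac1n\sum_{i=1}^nE\ell(f_{j,i},Y_i)+4\Omega(t)+\eta .$$
*No sequential rule can guarantee a remainder below $\Omega(t)/32$.*

Serial dependence and continual refitting of the candidates therefore cost at most an absolute constant factor.

## 4. Examples

Here $F$ has mean zero and variance one. The symbol $\asymp$ means equality up to factors that depend only on $A$.

**Theorem 3.** *Consider model (1.1) with $F$ known, $0<\tau\le1/2$ and $t\le1$.*

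(a) *If $\sigma(x)$ is an arbitrary function with values in $[0,1]$, then $\mathcal R\asymp\min(\tau,\sqrt{\tau t})$ for every $F$.*

(b) *If $\sigma\equiv1$ and $F$ is shifted gamma with shape three, then $\mathcal R\asymp\min(\tau,t)$.*

(c) *If $\sigma\equiv1$ and $F$ is double exponential, then $\mathcal R\asymp\tau t$.*

**Remarks.**

1. At fixed $\tau$, part (a) is the familiar slow rate, included for comparison. It confirms that the rate of Shan and Yang is optimal under their conditions, which put no lower bound on the scale.
2. A known scale and a positive density at the quantile do not suffice for a faster rate. For uniform errors with $\sigma\equiv1$, $\tau=1/2$ and $A>\sqrt3$, the proof of (a) gives $\mathcal R\asymp\sqrt t$.

## 5. Normal Errors

Let $F=\Phi$, $\tau\le1/2$ and $z=-\Phi^{-1}(\tau)$, so that $z^2\sim2\log(1/\tau)$ as $\tau\to0$. Recall that $K^K=1/t$.

### 5.1. Constant scale

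The first result locates the level at which the data stop helping.

**Theorem 4.** *Let $\sigma(x)\equiv\sigma>0$ be known, and let $0<\alpha<1$. There are $c,t_0>0$, depending only on $A,\sigma,\alpha$, such that for $t\le t_0$,*
$$\mathcal R\le\tau e^{-cK}\quad\text{if }\ Az\le(1-\alpha)\sigma K,\qquad\qquad\mathcal R\ge c\tau\quad\text{if }\ Az\ge(1+\alpha)\sigma K .$$

The second gives the remainder at every level, up to a factor $C^K=t^{-o(1)}$.

**Theorem 5.** *Let $\sigma(x)\equiv\sigma\in[\sigma_0,\sigma_1]$ with $\sigma_0>0$, and put*
$$\rho=\min\{1,\max(K^{-1/2},z/K)\}.$$
*There are $C,t_0>0$, depending only on $A,\sigma_0,\sigma_1$, such that for $t\le t_0$ and all $\tau\le1/2$,*
$$C^{-K}\tau\rho^{2K}\le\mathcal R\le C^K\tau\rho^{2K}.$$
*This holds when $\sigma$ is known. It also holds when $\sigma$ is unknown and the inner supremum in $\mathcal R$ runs over $\sigma\in[\sigma_0,\sigma_1]$.*

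In particular, let $t\to0$ with $\log(1/\tau)=\{\log(1/t)\}^{r+o(1)}$ for some $r>0$. Then
$$\frac{\mathcal R}\tau=\begin{cases}t^{1+o(1)},&r\le1,\\ t^{2-r+o(1)},&1\le r\le2,\\ t^{o(1)},&r\ge2.\end{cases}$$
Every polynomial level $\tau=t^\beta$ has $r=1$.

**Remark.** One might try to combine the candidates as estimators of the mean and then subtract $\sigma z$. This targets the wrong criterion when all candidates are inexact. For $\sigma=1$, the risk of $f$ exceeds that of $q$ by
$$\tau E\int_0^{f(X)-q(X)}\{\psi(v)-1\}\,dv,\qquad\psi(v)=\Phi(v-z)/\tau,\tag{5.1}$$
and $\psi(v)$ is of order $e^{zv}$ for bounded $v$. The ranking at an extreme level can therefore be decided by rare predictor values at which a candidate overshoots.

Weighting by the check loss uses no error model, and it does not reach these levels.

**Proposition 1.** *Let $\sigma\equiv1$, $q\equiv f_1\equiv0$, $f_2\equiv A$, and $\tau\le n^{-\beta}$ with $\beta>1$ fixed. Form exponential weights from the loss $L_\tau(\xi)+a\xi^2$, with any $a\ge0$ and any nonnegative tuning parameter. Average them over any collection of subsamples, as in AQRM. The excess risk of the resulting convex combination, divided by $\tau$, tends to infinity with $n$.*

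### 5.2. Varying scale

The reach in Theorem 4 depends on the scale being constant.

**Theorem 6.** *Let $\sigma(x)$ be an arbitrary function with values in $[\sigma_0,\sigma_1]$, where $0<\sigma_0<\sigma_1$. Let $\beta>(\sigma_1+\sigma_0)/(\sigma_1-\sigma_0)$. There are $c,t_0>0$, depending only on $A,\sigma_0,\sigma_1,\beta$, such that $\mathcal R\ge c\tau$ whenever $t\le t_0$ and $\tau\le t^\beta$.*

The upper bound in Theorem 3(a) holds for every $\mathcal E$, and it gives $\mathcal R=o(\tau)$ when $\tau/t\to\infty$. With varying scale, the transition thus occurs where $\log(1/\tau)$ is of order $\log(1/t)$.

## 6. Concluding Remarks

The cost of combining quantile estimators is set by how far apart the quantiles of two nearly indistinguishable location mixtures can be. The gamma, normal and double exponential laws share one rate in the bound of Shan and Yang, but in the lower tail they behave in three different ways.

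The results have limits. The combining rule comes from a minimax theorem, and we make no claim that it can be computed efficiently. The gains beyond the range of the data assume that the error model is exact, and Theorem 6 shows how little is needed to lose them. Since $K$ grows slowly, Theorem 4 is an asymptotic statement and not a guide for moderate samples. We have not found the sharp threshold constant for unknown $\sigma$, or the best exponent in Theorem 6.

## Appendix

### A.1. Elementary facts

Write $F_P$ for the distribution function of $P$, and $F_i$ for that of $P_i$. Then $R_P(a)=\int_0^a(F_P(u)-\tau)\,du$. Every $P\in\mathcal P$ has a $\tau$-quantile in $[-A,A]$, and that quantile minimizes $R_P$.

Label a pair so that its quantiles satisfy $a_0\le a_1$. Then $2\Delta$ is the minimum over $a\in[a_0,a_1]$ of $\int_{a_0}^a(F_0-\tau)+\int_a^{a_1}(\tau-F_1)$. The first integrand increases and the second decreases, so
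$$\Delta=\frac12\int_{a_0}^{a_1}\min\{F_0(u)-\tau,\ \tau-F_1(u)\}\,du.\tag{A.1}$$
In particular, for $\delta>0$,
$$F_0\ge\tau+\delta\text{ and }F_1\le\tau-\delta\text{ on an interval of length }l\quad\Longrightarrow\quad\Delta\ge l\delta/2.\tag{A.2}$$

We use the standard inequalities $h^2\le\mathrm{TV}\le\sqrt2h$ and $|\sqrt{F_0}-\sqrt{F_1}|\le\sqrt2h$. If $\delta$ is the integrand in (A.1), then $\delta\le\tau$ and $\delta/\sqrt\tau\le\sqrt{\tau+\delta}-\sqrt{\tau-\delta}\le\sqrt2h$. Hence, for every $\mathcal E$,
$$\Delta\le A\min(\tau,\sqrt{2\tau}\,h),\qquad\Omega(t)\le A\min(\tau,\sqrt{2\tau t}).\tag{A.3}$$

### A.2. Upper bounds in Theorems 1 and 2

**Lemma 1.** *Let $P_1,\dots,P_M\in\mathcal P$ and let $\nu$ be a probability vector. Put $\bar P=\sum_j\nu_jP_j$ and $I(\nu)=\sum_j\nu_j\mathrm{KL}(P_j\|\bar P)$. Then*
$$B(\bar P)-\sum_j\nu_jB(P_j)\le2\omega+\gamma I(\nu).$$

*Proof.* First take two laws $P_0,P_1$ with equal weights, and write their densities with respect to $\bar P$ as $1\pm r$. Then
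$$I=\tfrac12\int\{(1+r)\log(1+r)+(1-r)\log(1-r)\}\,d\bar P\ge\tfrac12\int r^2d\bar P\ge\tfrac12\int\big(1-\sqrt{1-r^2}\big)d\bar P=\tfrac12h^2 .$$
By (2.1), $\Delta\le\omega(1+h^2/t)\le\omega+\gamma I$.

Next take weights $(1-s,s)$. Let $P_s=(1-s)P_0+sP_1$ and
$$g(s)=B(P_s)-(1-s)B(P_0)-sB(P_1)-\gamma I(1-s,s).$$
Up to an affine function of $s$, $I(1-s,s)$ is the entropy of the density of $P_s$ with respect to $P_0+P_1$. The first case, applied to $P_s$ and $P_{s'}$, therefore gives
$$g\Big(\frac{s+s'}2\Big)\le\frac{g(s)+g(s')}2+\omega .$$
The function $g$ is bounded above and vanishes at $0$ and $1$. Every point of $[0,1]$ is the midpoint of an endpoint and some point of $[0,1]$. So $\sup g\le\frac12\sup g+\omega$, that is, $g\le2\omega$. This is the usual argument for approximate convexity (Ng and Nikodem (1993)).

In general, let $a$ be a $\tau$-quantile of $\bar P$. Choose $\xi\in[0,1]$ so that the numbers $d_j=\xi F_j(a)+(1-\xi)F_j(a-)-\tau$ satisfy $\sum_j\nu_jd_j=0$. The probability vectors satisfying this equation form a polytope whose vertices have at most two nonzero entries. Write $\nu$ as a convex combination $\sum_k\lambda_k\nu^k$ of vertices, and let $\bar P^k$ be the mixture with weights $\nu^k$.

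The point $a$ is a $\tau$-quantile of every $\bar P^k$, so $B(\bar P)=\sum_k\lambda_kB(\bar P^k)$. Mutual information is concave in the input distribution, so $\sum_k\lambda_kI(\nu^k)\le I(\nu)$. Averaging the two-point inequalities completes the proof. ∎

**Lemma 2.** *There are Borel maps $\hat a$ and $p$ satisfying (2.2).*

*Proof.* Fix $(w,\mathbf a)$. Let $\mathcal Q$ be the set of vectors of measures $Q=(\nu_1P_1,\dots,\nu_MP_M)$, with $\nu$ and $P_j$ as in Lemma 1. It is convex and weakly compact. Let $\hat a$ range over $[-A,A]$, and let $p$ range over the continuous maps from $\mathbb R$ to the simplex whose entries are bounded away from zero. Put
$$\Psi(\hat a,p;Q)=\sum_j\int\Big\{\ell(\hat a,y)-\ell(a_j,y)-\gamma\log\frac{p_j(y)}{w_j}\Big\}\,dQ_j(y).$$
This function is convex in $(\hat a,p)$ on a convex set, and affine and continuous in $Q$ on a compact convex set. Under these hypotheses, the minimax theorem of Fan (1953) gives $\inf_{\hat a,p}\max_Q\Psi=\max_Q\inf_{\hat a,p}\Psi$.

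For fixed $Q$, the posterior $p^*_j=dQ_j/d\bar P$ satisfies
$$\sum_j\int\log(p_j^*/w_j)\,dQ_j=I(\nu)+\mathrm{KL}(\nu\|w)\ge I(\nu).$$
Take continuous simplex-valued maps $p^{(m)}$ converging to $p^*$, $\bar P$-almost everywhere. Use $p=(1-\delta)p^{(m)}+\delta/M$, and let $\hat a$ be a quantile of $\bar P$. Let $m\to\infty$ by bounded convergence, and then let $\delta\to0$. With Lemma 1 this gives
$$\inf_{\hat a,p}\Psi\le B(\bar P)-\sum_j\nu_jB(P_j)-\gamma I(\nu)\le2\omega .$$

Hence some $(\hat a,p)$ has $\max_Q\Psi<2\omega+\eta$. Taking $\nu$ to be a unit vector yields (2.2). Since $\Psi$ is continuous in $(w,\mathbf a)$ uniformly in $Q$, the same pair works on a neighborhood of $(w,\mathbf a)$. Cover the domain by countably many such neighborhoods, and use the first that applies. ∎

In Theorem 2, the conditional law of $Y_i$ belongs to $\mathcal P$. Thus (2.2) gives
$$E\{\ell(\hat q_i,Y_i)-\ell(f_{j,i},Y_i)\}\le2\omega+\eta+E(\gamma\log w_{i+1,j})-E(\gamma\log w_{i,j}).$$
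The last two expectations are nonpositive, and the inequality itself shows by induction that they are finite. Summing over $i$ bounds the total excess by $n(2\omega+\eta)+\gamma\log M=n(4\omega+\eta)$.

For i.i.d. data, $w_i$ is independent of $(X_i,Y_i)$. Convexity of $\ell$ then gives the same bound for the average $\hat q$. Letting $\eta\to0$ shows that $\mathcal R\le4\Omega(t)$.

### A.3. Lower bounds in Theorems 1 and 2

Fix $P_0\ne P_1$ in $\mathcal P$, with mixing laws $\Pi_0,\Pi_1$ and quantiles $a_0,a_1$. Let $d=\lfloor\log_2M\rfloor\ge(\log M)/2$ and
$$v=\min\Big(1,\frac d{8nh^2}\Big)\ge\frac1{16}\min(1,t/h^2).$$
Let $X$ be uniform. Divide $[0,v)$ into $d$ equal cells, and divide each cell into $N$ equal subcells. For $b\in\{0,1\}^d$, let $f_b$ equal $a_{b_k}$ on cell $k$ and $0$ on $[v,1]$. These are the candidates, repeated if $2^d<M$.

Draw $b$ uniformly. Independently for each subcell of cell $k$, draw $(\theta,G)$ from $\Pi_{b_k}$, and use $q=\theta$ with error law $G$ on that subcell. On $[v,1]$, use $q=0$ and a fixed member of $\mathcal E$. Every realization satisfies Conditions 0–2. It suffices to bound from below the average excess risk over $f_b$.

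Compare this with the model in which, given $b$, the pairs are i.i.d. and $Y\sim P_{b_k}$ on cell $k$. The two models can be coupled to agree unless two of $X_1,\dots,X_n,X$ share a subcell. That event has probability at most $(n+1)^2/N$, and loss differences are at most $2A$. Letting $N\to\infty$, we may work in the second model.

If $b$ and $b'$ differ only in coordinate $k$, their sample laws have squared Hellinger distance at most $nvh^2/d\le1/8$. Their total variation distance is then at most $1/2$. For every $a$, the two nonnegative numbers $R_{P_i}(a)-B(P_i)$ have average at least $\Delta$. Integrating against the minimum of the two sample laws shows that the average excess risk at each point of cell $k$ is at least $\Delta/2$. The excess on $[v,1]$ is nonnegative. Hence $\mathcal R\ge v\Delta/2$, which proves Theorem 1.

A sequential rule applied to i.i.d. data yields, by averaging, an estimator with no larger remainder. This proves the last claim of Theorem 2. ∎

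### A.4. Proof of Theorem 3

From here on, $c$ and $C$ are positive constants that may change from line to line. They depend only on the quantities named in the theorem being proved. By Theorem 1, it suffices to bound $\Omega$.

**Lemma 3.** *Let $F$ be normal, double exponential, or shifted gamma with shape three. Let $\sigma(x)\in[\sigma_0,\sigma_1]$ with $\sigma_0>0$, and let $\tau\le1/2$. Then*
$$\Delta\le C\{F_0(a_1)-F_1(a_1)\}^2/\tau.\tag{A.4}$$
*If $\sigma\equiv1$ and $t\le1$, then $\Omega(t)\ge c\tau t$.*

*Proof.* The function $\log F$ is concave and strictly increasing where it is finite. Its slope to the left of $F^{-1}(1/2)+2A/\sigma_0$ is therefore bounded below. So there is $\kappa>0$, free of $\tau$, such that
$$F_P(u')\ge e^{\kappa(u'-u)}F_P(u),\qquad-A\le u\le u'\le A.\tag{A.5}$$
This holds for each mixture component, and hence for every $P\in\mathcal P$.

Since $F_i(a_i)=\tau$, (A.5) gives $\kappa(a_1-a_0)\le\{F_0(a_1)-\tau\}/\tau$. The integrand in (A.1) is at most $F_0(a_1)-\tau$, and (A.4) follows.

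For the second claim, take point masses at $\theta=-s$ and $\theta=s$, with $s=A\sqrt t$. All three laws have finite Fisher information for location, so $h^2\le Ct$. Applying (A.5) and (A.2) on $[-s/2,s/2]$ gives $\Delta\ge c\tau s^2$. ∎

*Part (a).* The upper bound is (A.3). Since $\sigma=0$ is allowed, $\mathcal P$ contains the two laws on $\{-A,A\}$ with masses $\tau\pm\delta$ at $-A$, where $\delta=\min(\tau,\sqrt{\tau t})$. They have $\Delta=A\delta$ and $h^2\le2\delta^2/\tau\le2t$.

For the remark on uniform errors, convolve these two laws with the error law. This does not increase $h$, and (A.2) applies on $|u|<A-\sqrt3$.

*Part (b).* If $h^2\le\tau$, then $F_0(a_1)-\tau\le(\sqrt\tau+\sqrt2h)^2-\tau\le5\sqrt\tau h$, and (A.4) gives $\Delta\le Ch^2$. Otherwise $\Delta\le A\tau\le Ah^2$. Thus $\Omega(t)\le C\min(\tau,t)$.

Lemma 3 gives the lower bound when $\tau$ is bounded away from zero. For small $\tau$, the law $G$ of $\epsilon-F^{-1}(\tau)$ satisfies $G(-A/2)=0$ and $G(A)\ge c_0$, with $c_0>0$ free of $\tau$. Take
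$$P_1=G(\cdot-A),\qquad P_0=(1-v)P_1+vG(\cdot+A),\qquad v=2\tau/c_0 .$$
On $[0,A/2]$ we have $F_1=0$ and $F_0\ge2\tau$. So $\Delta\ge A\tau/4$, while $h^2\le v$. Hence $\Omega(t)\ge c\min(\tau,t)$.

*Part (c).* Put $x_\tau=-F^{-1}(\tau)$, so that $e^{-\sqrt2x_\tau}=2\tau$. On $(-\infty,x_\tau-A]$, every $F_P$ is a multiple of $e^{\sqrt2u}$. If $x_\tau\ge2A$, then
$$(F_0-F_1)(a_1)=e^{\sqrt2(a_1+A-x_\tau)}(F_0-F_1)(x_\tau-A)\le C\tau h .$$
If $x_\tau<2A$, the same bound holds because $\tau\ge c$. By (A.4), $\Delta\le C\tau h^2$. Lemma 3 gives the lower bound. ∎

### A.5. Facts about normal mixtures

Let $\varphi$ be the standard normal density, and let $\epsilon,\epsilon',\epsilon''$ be independent standard normal variables. The Hermite polynomials are $H_k(x)=E(x+\mathrm i\epsilon'')^k$.

**Lemma 4.** *Let $P_i$ be the law of $V_i+z+\epsilon$, with $V_i$ independent of $\epsilon$, for $i=0,1$.*

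(i) *We have $F_i(u)=\tau E\psi(u-V_i)$. The function $\psi$ in (5.1) is entire, and*
$$|\psi(v)|\le2e^{z\operatorname{Re}v+|v|^2}\quad(v\in\mathbb C),\qquad\psi(v)\ge e^{zv-v^2/2-|v|}\quad(v\in\mathbb R).$$

(ii) *If $k\ge1$ and $W_i=u-V_i$ satisfies $EW_i^{2k}\le b^{2k}$ for $i=0,1$, then $|EW_0^k-EW_1^k|\le hC^kk^{k/2}$, with $C$ depending only on $b$.*

(iii) *If $|V_i|\le A$ and the moments of $V_0$ and $V_1$ of order less than $k$ agree, then $h^2\le C^k/k!$, with $C$ depending only on $A$.*

*Proof.* (i) The first identity is immediate. Let $U$ have the law of $\epsilon-z$ given $\epsilon>z$. Then $\psi(v)=e^{zv-v^2/2}Ee^{vU}$. Since $U$ is stochastically smaller than $|\epsilon|$, we have $|Ee^{vU}|\le2e^{|v|^2/2}$. For real $v$, Jensen's inequality gives $Ee^{vU}\ge e^{-|v|}$.

(ii) The statistic $g(Y)=H_k(u+z-Y)$ has mean $EW_i^k$ under $P_i$. Its second moment is at most $E|W_i-\epsilon+\mathrm i\epsilon''|^{2k}\le(Ck)^k$. Now use $|E_0g-E_1g|\le2h(E_0g^2+E_1g^2)^{1/2}$, which follows from the Cauchy–Schwarz inequality.

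(iii) This is the standard moment matching bound. Remove the shift $z$, and translate so that $EV_0=0$ and $|V_i|\le2A$. The densities are $p_i=\varphi\sum_l(EV_i^l)H_l/l!$, and Jensen's inequality gives $p_0\ge e^{-A^2/2}\varphi$. By orthogonality,
$$h^2\le\int\frac{(p_0-p_1)^2}{p_0}\le4e^{A^2/2}\sum_{l\ge k}\frac{(2A)^{2l}}{l!}\le\frac{C^k}{k!}.\qquad∎$$

### A.6. Proof of Theorem 4

By rescaling, take $\sigma=1$. The members of $\mathcal P$ are then the laws in Lemma 4 with $|V|\le A$. We choose $t_0$ small, so that $K$ is large.

*Lower bound.* Suppose $Az\ge(1+\alpha)K$. Let $k=\lceil Az/(1+\alpha/2)\rceil$ and $b=2Az$. Write $b=k(1+\cosh s)$ with $s>0$. As $K\to\infty$, $\cosh s\to1+\alpha$ uniformly in $z$. Hence
$$\Lambda:=k(\sinh s-s)\ge cz .$$

Let $p$ be a polynomial of degree at most $k$ with $|p(x)|\le e^x$ on $[0,2k]$. Put $x(w)=k\{1+(w+w^{-1})/2\}$. The function
$$p(x(w))\,w^{-k}e^{-k-k/w}$$
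is analytic on $|w|\ge1$, including infinity. It has modulus at most one on $|w|=1$. The maximum principle at $w=e^s$ gives $|p(b)|\le e^{b-\Lambda}$.

By the Hahn–Banach and Riesz theorems, there is therefore a signed measure $\mu=\mu_+-\mu_-$ on $[0,2k]$ such that
$$p(b)=\int p\,d\mu\ \text{ whenever }\deg p\le k,\qquad\int e^x\,d|\mu|\le e^{b-\Lambda}.$$
The measures $\delta_b+\mu_-$ and $\mu_+$ have the same mass and the same first $k$ moments. Normalize them, and map $x$ to $A-x/z\in[-A,A]$. This produces laws for $V_0$ and $V_1$ with
$$Ee^{-zV_0}\ge e^\Lambda Ee^{-zV_1}.$$
Since $k\ge K(1+\alpha)/(1+\alpha/2)$, Lemma 4(iii) gives $h^2\le K^{-K}=t$.

By Lemma 4(i), $F_i(u)\asymp\tau e^{zu}Ee^{-zV_i}$ on $[-A,A]$. Since $F_i(a_i)=\tau$, it follows that $F_i(u)\asymp\tau e^{z(u-a_i)}$ and $a_1-a_0\ge(\Lambda-C)/z$. Thus $F_0\ge2\tau$ and $F_1\le\tau/2$ on $[a_0+C/z,\,a_1-C/z]$, an interval of length at least $c$. By (A.2), $\Omega(t)\ge c\tau$.

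*Upper bound.* Suppose $Az\le(1-\alpha)K$. Let $k=\lfloor(1-\alpha/2)K\rfloor$ and $r=Az/k$, so that $0\le r\le r_0:=1-\alpha/4$. Fix a pair in $\mathcal P$, and put $g(y)=\psi(a_1+Ay)$. We first approximate $g$ on $[-1,1]$ with small relative error.

Divide $[0,\pi]$ into $k$ intervals of equal mass under the density $(1-r\cos\vartheta)/\pi$. Let $\vartheta_j$ be their midpoints, and put
$$N(\zeta)=\prod_{j=1}^k2(\zeta-\cos\vartheta_j).$$
For $s>0$, let $\Gamma_s$ be the ellipse of points $\zeta=(w+w^{-1})/2$ with $|w|=e^s$. On $\Gamma_s$,
$$\log|2(\zeta-\cos\vartheta)|=s-2\sum_{m\ge1}\frac{\operatorname{Re}(w^{-m})\cos m\vartheta}m .$$
The mean of this function under the density above is $s+r\operatorname{Re}(1/w)$. Its average over the $\vartheta_j$ differs from that mean by at most its total variation divided by $k$. The total variation is bounded by a constant $C_s$. Since $|\operatorname{Re}\zeta-\operatorname{Re}(1/w)|\le\sinh s$, we obtain
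$$\Big|\log\big|N(\zeta)e^{-kr\zeta}\big|-ks\Big|\le kr\sinh s+C_s\qquad\text{on }\Gamma_s.\tag{A.6}$$

Choose $s$ with $\delta:=s-r_0\sinh s>0$, and then $s'>0$ with $s'+\sinh s'\le\delta/2$. By (A.6), $|N(\zeta)e^{-kr\zeta}|\ge ce^{k\delta}$ on $\Gamma_s$. By (A.6) on $\Gamma_{s'}$ and the maximum principle, $|N(y)e^{-kry}|\le Ce^{k\delta/2}$ on $[-1,1]$.

Let $p$ be the polynomial of degree less than $k$ that interpolates $g$ at the zeros of $N$. Hermite's formula reads
$$g(y)-p(y)=\frac1{2\pi\mathrm i}\oint_{\Gamma_s}\frac{N(y)\,g(\zeta)}{N(\zeta)(\zeta-y)}\,d\zeta .$$
Lemma 4(i) gives $|g(\zeta)|\le Ce^{za_1+kr\operatorname{Re}\zeta}$ on $\Gamma_s$, and $g(y)\ge ce^{za_1+kry}$ on $[-1,1]$. Consequently
$$|g(y)-p(y)|\le Ce^{-k\delta/2}g(y),\qquad|y|\le1.\tag{A.7}$$

In particular, $|p|\le C^K$ on $[-1,1]$. A polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ has coefficients at most $(1+\sqrt2)^k$ in absolute value. So the coefficients of $p$ are bounded by $C^K$, and Lemma 4(ii) gives
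$$|Ep(-V_0/A)-Ep(-V_1/A)|\le hC^KK^{k/2}\le C^KK^{-\alpha K/4}\,\frac h{\sqrt t}\le e^{-K}\frac h{\sqrt t}.$$

Write $F_0(a_1)=\tau(1+x)$ with $x\ge0$. Then $Eg(-V_0/A)=1+x$ and $Eg(-V_1/A)=1$. By (A.7),
$$x\le Ce^{-k\delta/2}(2+x)+e^{-K}h/\sqrt t ,$$
so $x\le e^{-cK}(1+h/\sqrt t)$. Now (A.4) gives $\Delta\le C\tau e^{-2cK}(1+h^2/t)$. Hence $4\Omega(t)\le\tau e^{-cK}$ for large $K$. ∎

### A.7. Proof of Theorem 5

*Upper bound with nearly known scale.* If $z>K$, the estimator $-A$ suffices. Assume then that $z\le K$. For a constant $D\ge0$ and $s\in[\sigma_0,\sigma_1]$, we show that
$$\Omega(t)\le C^K\tau\rho^{2K}\qquad\text{for the family with }\sigma(x)\in[s,\,s+D/K],\tag{A.8}$$
where $C$ may also depend on $D$. Taking $D=0$ settles the case of known $\sigma$.

Rescale so that $s=1$. Each member of $\mathcal P$ is the law of $V+z+\epsilon$, where
$$V=\theta+(\sigma-1)z+\sqrt{\sigma^2-1}\,\epsilon'$$
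and $(\theta,\sigma)$ is random. So $W_i=a_1-V_i$ satisfies $E|W_i|^k\le C^k\max(1,k/K)^{k/2}$.

Write $\psi(v)=\sum_kc_kv^k$. Cauchy's estimate at radius $\min(\sqrt k,k/z)$ gives
$$|c_k|\le2e^{2k}\max(k^{-1/2},z/k)^k .$$
For $k>K$, it follows that $|c_k|E|W_i|^k\le(C_1\rho)^k$ for a constant $C_1$. If $C_1\rho>1/2$, then (A.8) follows from $\Omega\le A\tau$. Otherwise these terms sum to at most $2(C_1\rho)^K$.

For $1\le k\le K$, Lemma 4(ii) and the inequality $(K/k)^k\le e^K$ give
$$|c_k|\,|EW_0^k-EW_1^k|\le hC^k\max(1,z/\sqrt k)^k\le hC^K\max(1,z/\sqrt K)^K=C^K\rho^K\frac h{\sqrt t}.$$
Summing over $k$ gives $F_0(a_1)-F_1(a_1)\le\tau C^K\rho^K(1+h/\sqrt t)$. With (A.4), this proves (A.8).

*Unknown scale.* We estimate $\sigma$ from the first $\lfloor n/2\rfloor$ observations by a moment test, in the spirit of Lindsay (1989). Let $k=\lceil K/10\rceil$. For $s$ on the grid $\{\sigma_0+j/K:j\ge0\}\cap[\sigma_0,\sigma_1]$, put
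$$g_s(Y)=s^{2k}H_{2k}(Y/s-z),\qquad\mu(s)=Eg_s(Y).$$
Since $z\le K$ and $K^K\le n/\log2$, we have $Eg_s^2\le(CK)^{4k}\le\sqrt n$ for large $K$.

Estimate $\mu(s)$ by the median of $\lceil n^{1/3}\rceil$ block means, with blocks of nearly equal size. By Chebyshev's inequality, each block mean errs by more than one with probability at most $1/4$. Hoeffding's inequality and a union bound show that all the medians err by at most one, with probability at least $1-1/n$. Call this the good event.

For $s\le\sigma$,
$$\mu(s)=E\big\{q(X)+(\sigma-s)z+\sqrt{\sigma^2-s^2}\,\epsilon'\big\}^{2k}\ge(\sigma^2-s^2)^kE(\epsilon')^{2k}\ge\{k(\sigma^2-s^2)/e\}^k .$$
At the largest grid point not exceeding $\sigma$, the same identity gives $\mu(s)\le C_0^k$, for a known constant $C_0\ge1$.

Let $\hat s$ be the smallest grid point whose estimate is at most $2C_0^k$, and let $\hat s=\sigma_0$ if there is none. On the good event, $\hat s\le\sigma$ and $\mu(\hat s)\le3C_0^k$. Hence $\sigma\in[\hat s,\,\hat s+D/K]$ with $D=15eC_0/\sigma_0$.

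Apply the rule of Section 2.2 for this scale interval to the remaining observations. On the good event its remainder is at most $C^K\tau\rho^{2K}$, by (A.8) and $\Omega(2t)\le2\Omega(t)$. Off that event, any estimator with values in $[-A,A]$ has excess risk at most $2A\tau\psi(2A/\sigma_0)\le C^K\tau$. Since $1/n\le2t\le2\rho^{2K}$, the upper bound follows.

*Lower bound.* It suffices to treat known $\sigma$. After rescaling and decreasing $A$ if necessary, we may take $\sigma=1$, with $A$ depending only on the original $A$ and $\sigma_1$.

If $z\le5\sqrt K$, then $\rho^{2K}\le25^Kt$, and Lemma 3 applies. If $Az\ge2K$, Theorem 4 applies. Suppose then that $5\sqrt K<z<2K/A$.

Let $k=\lceil K\rceil$. Put mass $2^{1-k}\binom kj$ at $-A+2Aj/k$, using even $j$ for $V_0$ and odd $j$ for $V_1$. The moments of order less than $k$ agree, so $h^2\le C^Kt$. For $|u|\le A$, the mean value theorem for finite differences gives
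$$F_0(u)-F_1(u)=2(A/k)^kH_{k-1}(x)\varphi(x)\qquad\text{for some }x\in[z-2A,\,z+2A].$$
The polynomial $H_{k-1}$ is monic, with all its zeros in $[-2\sqrt k,2\sqrt k]$. So $H_{k-1}(x)\ge(z/2)^{k-1}$ for large $K$. Mills' inequalities give $z\tau\le\varphi(z)\le(z+1)\tau$, and hence $\varphi(x)\ge C^{-K}z\tau$. Therefore $F_0-F_1\ge\tau\delta$ on $[-A,A]$, with $\delta=C^{-K}\rho^K\le1$.

At the point of $[-A,A]$ where $F_0+F_1=2\tau$, we thus have $F_0\ge\tau(1+\delta/2)$ and $F_1\le\tau(1-\delta/2)$. Both densities are at most $C^K\tau$ on $[-A-1,A+1]$. So these two inequalities hold, with $\delta/4$ in place of $\delta/2$, on an interval of length $C^{-K}\delta$. By (A.2), $\Delta\ge C^{-K}\tau\rho^{2K}$. Together with $h^2\le C^Kt$, this proves the lower bound. ∎

### A.8. Proofs of Proposition 1 and Theorem 6

*Proposition 1.* Since $n\le\tau^{-1/\beta}$ and $\psi(A)=\tau^{-o(1)}$,
$$\Pr(\min_iY_i\le A)\le n\tau\psi(A)\to0 .$$
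Outside this event, $f_2$ has a smaller loss than $f_1$ at every observation. Its weight is then at least $1/2$, so the combined estimate is at least $A/2$. By (5.1), the excess risk is at least $\{1-o(1)\}\,\tau\int_0^{A/2}(\psi(v)-1)\,dv$. The integral tends to infinity by Lemma 4(i). ∎

*Theorem 6.* Rescale so that $\sigma_1=1$. Let $Z$ be a Brownian motion started at $z-A$, and put
$$S=\inf\{v\in[0,1]:Z_v=z\sqrt{1-v}\},\qquad v_0=1-\sigma_0^2,$$
with $\inf\emptyset=\infty$. The law $P_0=N(z-A,1)$ of $Z_1$ belongs to $\mathcal P$.

Let $P_1$ be the law of $Z_1$ given $S\le v_0$. By the strong Markov property, it is a mixture of the laws $N(sz,s^2)$ with $s=\sqrt{1-S}\in[\sigma_0,1]$. Each of these belongs to $\mathcal E$, so $P_1\in\mathcal P$. For small $t$ and $\tau\le t^\beta$,
$$h^2\le\Pr(S>v_0)\le\Pr(Z_{v_0}<\sigma_0z)=\Phi\Big(\frac{A-(1-\sigma_0)z}{\sqrt{1-\sigma_0^2}}\Big)=\tau^{\frac{1-\sigma_0}{1+\sigma_0}+o(1)}\le\tau^{1/\beta}\le t .$$
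On $[-A/2,-A/4]$, Lemma 4(i) gives $F_0(u)=\tau\psi(u+A)\ge2\tau$ and $F_1(u)\le\tau\psi(u)\le\tau/2$ for large $z$. By (A.2), $\Omega(t)\ge A\tau/16$, and Theorem 1 completes the proof. ∎

## References

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.* **37**, 1591-1646.

Berrisch, J. and Ziel, F. (2023). CRPS learning. *J. Econometrics* **237**, 105221.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012-1041.

Chernozhukov, V. (2005). Extremal quantile regression. *Ann. Statist.* **33**, 806-839.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633-667.

Engelke, S., Gnecco, N. and Sabourin, A. (2026). Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909.

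Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39**, 42-47.

Foster, D. J., Rakhlin, A., Sekhari, A. and Sridharan, K. (2022). On the complexity of adversarial decision making. arXiv:2206.13063.

Gandy, A., Jana, K. and Veraart, A. E. D. (2022). Scoring predictions at extreme quantiles. *AStA Adv. Stat. Anal.* **106**, 527-544.

Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* **36**, 2183-2206.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33-50.

Lattimore, T. and György, A. (2021). Mirror descent and the information ratio. In *Proceedings of the 34th Conference on Learning Theory*.

Lattimore, T. and Szepesvári, C. (2020). Exploration by optimisation in partial monitoring. In *Proceedings of the 33rd Conference on Learning Theory*.

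Lecué, G. (2007). Optimal rates of aggregation in classification under low noise assumption. *Bernoulli* **13**, 1000-1022.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17**, 722-740.

Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? *Constr. Approx.* **1**, 71-91.

Ng, C. T. and Nikodem, K. (1993). On approximately convex functions. *Proc. Amer. Math. Soc.* **118**, 103-108.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer, Berlin.

Shan, K. and Yang, Y. (2009). Combining regression quantile estimators. *Statist. Sinica* **19**, 1171-1191.

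Steinwart, I. and Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. *Bernoulli* **17**, 211-225.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303-313. Springer, Heidelberg.

van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.* **16**, 1793-1861.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981-2007.
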